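# Fast Rates under Arbitrary Independent Errors via Residual Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability alone does not give fast excess risk rates for Lipschitz losses. We determine what remains of such rates when the regression errors are independent of the predictor and otherwise arbitrary. The whole conditional distribution function, and with it the slope of the inner excess risk, can be estimated with mean squared error $\mathcal O(\mathrm{Complex}(\mathcal F)/n)$, with no condition on the error law or the design. The optimal excess risk is of order $n^{-1/2}+\mathrm{Complex}(\mathcal F)/n$, so the slow term does not involve the complexity. Empirical risk minimization attains neither rate. For linear models we attain both in polynomial time, up to one logarithm.

## 1. Introduction

Consider a random pair $(X,Y)\in\mathcal X\times\mathbb R$, an i.i.d. sample of size $n$, and the regression model

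$$Y=f_0(X)+\varepsilon,\qquad f_0\in\mathcal F. \tag{1}$$

For a Lipschitz loss $\ell$, Duan et al. (2023) study the excess risk $\mathcal E(f)=\mathbb E\,g(X;f)$ through the inner excess risk

$$g(x;f):=\mathbb E\big[\ell(Y,f(X))-\ell(Y,f_0(X))\,\big|\,X=x\big].$$

Assuming only boundedness of $\mathcal F$ and identifiability, $g\ge0$, they state that the empirical risk minimizer (ERM) has excess risk $\mathcal O(\mathrm{Complex}(\mathcal F)/n)$, in particular for the least absolute deviation (LAD) loss. This statement is not correct. The proofs of their Theorems 3.3 and 4.2 bound an expectation at the data-dependent ERM by a supremum of expectations at fixed functions, and a two-point example gives a lower bound of order $n^{-1/2}$ (Proposition 2.7). Repeating the example at $d$ predictor values, with the error law chosen separately at each, gives the usual slow rate $\sqrt{d/n}$.

That repetition is impossible in the most common reading of (1), where all errors share one law. This raises a question: *how much of the stated fast rate is true if $\varepsilon$ is independent of $X$ and nothing else is known about either?* The error law may then be asymmetric, discrete or without moments, and the Bernstein condition may fail.

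The existing results that we know of restrict the error law or the design. Fast excess risk rates for Lipschitz losses rest on Bernstein conditions (Bartlett et al., 2005; Alquier et al., 2019), without which the general bound is $\sqrt{\mathrm{Complex}(\mathcal F)/n}$. Rank regression (Jaeckel, 1972), estimation by distance from independence (Manski, 1983; Brown & Wegkamp, 2002) and residual empirical processes (Mammen, 1996) are analyzed asymptotically under regularity conditions. The $\rho$-estimators of Baraud et al. (2017) allow any design but need a model for the error density. Compton & Valiant (2025) show that the Hellinger two-point rate cannot be attained adaptively, even for symmetric unimodal errors.

On the computational side, d'Orsi et al. (2021) bound the prediction error of the Huber estimator when a small fraction of the errors lies below a given scale, for Gaussian designs or for well-spread designs with symmetric errors. Diakonikolas et al. (2023) allow general bounded designs, with a sample size that depends polynomially on the norm bounds. See also Compton & Schramm (2026) on efficient adaptive regression.

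Our starting point is to measure error on the probability scale. Let $F_x$ be the distribution function of $Y$ given $X=x$. For an estimate $K=(K_x)$, define

$$\mathcal L(K):=\mathbb E_X\sup_{y\in\mathbb R}|K_X(y)-F_X(y)|^2 . \tag{2}$$

Without predictors, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathcal L=\mathcal O(1/n)$ for every law. Our contributions are the following.

(i) We extend this to regression. We prove an oracle inequality for $\mathcal L$ with remainder $\log\Pi/n$, where $\Pi$ counts the ways in which the class can rank pairs of residuals. It holds for every distribution of $(X,Y)$.

(ii) We deduce the excess risk bound $\mathcal O(n^{-1/2}+\log\Pi/n)$ for the LAD, quantile, Huber and Cauchy losses. For the LAD loss we prove a matching lower bound, and show that the ERM remains at $\sqrt{\log\Pi/n}$.

(iii) For linear models we attain $\mathcal L=\mathcal O(d\log n/n)$ and the corresponding excess risk bound in polynomial time, with no spreadness, small-ball or eigenvalue condition on the design.

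### 1.1. Outlines

Section 2 gives the general upper and lower bounds. Sections 3 and 4 treat parametric and deep nonparametric models, and Section 5 concludes. Proofs are in Appendices A to C.

### 1.2. Notations

The letters $C,c$ denote positive absolute constants whose values may change. Throughout, $n\ge2$ and $\delta\in(0,1/2]$, and suprema and selections are assumed measurable. We write $F$ for the distribution function of $\varepsilon$, and

$$\rho(u):=\sup_y|F(y+u)-F(y)|$$

for its concentration function. It is even, nondecreasing in $|u|$ and subadditive. Hence

$$\rho(u)\le(1+|u|/r)\,\rho(r),\qquad r>0. \tag{3}$$

## 2. Main Results

### 2.1. Residual rankings

**Definition 2.1** (Ranking number). A *residual map* is a function $T:\mathcal X\times\mathbb R\to\mathbb R$ such that each $T(x,\cdot)$ is an increasing bijection. For a class $\mathcal T$ of residual maps, let

$$\Pi(n,\mathcal T):=\max_{z_i,z_i'\in\mathcal X\times\mathbb R}\#\Big\{\big(\operatorname{sgn}(T(z_i)-T(z_i'))\big)_{i\le n}:T\in\mathcal T\Big\},$$

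where signs lie in $\{-1,0,1\}$. For $\mathcal T=\{y-f(x):f\in\mathcal F\}$ we write $\Pi(n,\mathcal F)$, which is at most $|\mathcal F|$.

For a distribution function $G$, put $K^{T,G}_x(y):=G(T(x,y))$. This equals $F_x(y)$ when $T(X,Y)$ is independent of $X$ and has law $G$.

Our estimator uses four disjoint blocks of $m=\lfloor n/4\rfloor$ observations.

1. Form $m$ pairs from the first two blocks. Keep one $T\in\mathcal T$ for each sign pattern that occurs on these pairs.
2. For each retained $T$, let $G_T$ be the empirical distribution function of $T(X,Y)$ on the third block.
3. On the fourth block, select $\hat K$ among the candidates $K^{T,G_T}$ by the pairwise tests of Lemma A.1.

**Theorem 2.2** (A DKW inequality for regression). *For every class $\mathcal T$ and every distribution of $(X,Y)$, with probability at least $1-\delta$,*

$$\mathcal L(\hat K)\le C\Big\{\inf_{T\in\mathcal T,\,G}\mathcal L(K^{T,G})+\frac{\log\Pi(n,\mathcal T)+\log(2/\delta)}{n}\Big\},$$

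*where $G$ ranges over all distribution functions. In model (1) with independent errors, the infimum is zero.*

A cover of $\mathcal F$ at a fixed resolution would not suffice here, because $F$ may vary on arbitrarily small scales. The next lemma shows that rankings supply the right resolution automatically. Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent copies, and let $H^T_x$ be the distribution function of $T(Z)$ given $X=x$. Define

$$\operatorname{dep}(T):=\big(\mathbb E\|H^T_X-H^T_{X'}\|_\infty^2\big)^{1/2},$$

$$\operatorname{Ken}(T,S):=\mathbb P\big\{\operatorname{sgn}(T(Z)-T(Z'))\ne\operatorname{sgn}(S(Z)-S(Z'))\big\}.$$

**Lemma 2.3** (Kendall distance controls dependence). *Any two residual maps satisfy*

$$\operatorname{dep}(T)\le\operatorname{dep}(S)+\sqrt{2\operatorname{Ken}(T,S)} .$$

*Remark* 2.4 (Slope of the inner excess risk). Let $\ell(y,t)=h(y-t)$ with $h$ convex and $\kappa$-Lipschitz, and let $\hat t(x)$ minimize the risk under $\hat K_x$. By integration by parts, the one-sided derivatives in $t$ of the risks under $\hat K_x$ and $F_x$ differ by at most $2\kappa\|\hat K_x-F_x\|_\infty$. So the smallest subgradient of the inner excess risk at $\hat t(X)$ has mean square at most $4\kappa^2\mathcal L(\hat K)$, for all such losses at once. In particular, if each $F_x$ is continuous, the quantiles $\hat q_\tau$ of $\hat K$ satisfy

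$$\mathbb E_X\sup_{0<\tau<1}\big|F_X(\hat q_\tau(X))-\tau\big|^2\le\mathcal L(\hat K).$$

### 2.2. Excess risk

**Assumption 2.5.** Model (1) holds with $\varepsilon$ independent of $X$, and $|f|\le B$ for all $f\in\mathcal F$. The loss is $\ell(y,t)=h(y-t)$, where $h$ is $\kappa$-Lipschitz and $h'$ has total variation at most $4\kappa$. The model is identifiable:

$$g_0(u):=\mathbb E[h(\varepsilon-u)-h(\varepsilon)]\ge0\quad\text{for all }u\in\mathbb R .$$

The condition on $h$ holds for every convex Lipschitz function and for the Cauchy loss.

Apply Theorem 2.2 to half of the sample, and let $\hat f\in\mathcal F$ be the selected function. On the other half, let $\hat b\in[-2B,2B]$ minimize the empirical risk of $\hat f-b$. Only this constant depends on the loss.

**Theorem 2.6** (Excess risk under independent errors). *Suppose that Assumption 2.5 holds, and let $\sigma$ be a median of $|\varepsilon|$. With probability at least $1-\delta$,*

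$$\mathcal E(\hat f-\hat b)\le C\kappa\Big\{B\sqrt{\frac{\log(2/\delta)}n}+(B+\sigma)\frac{\log\Pi(n,\mathcal F)+\log(2/\delta)}n\Big\}.$$

**Proposition 2.7** (Lower bounds). *Let $1\le d\le n$, let $X$ be uniform on $\{1,\dots,d\}$, and let $\mathcal F=\{0,1,-\gamma,\gamma\}^d$ with $\gamma=\frac12\sqrt{d/n}$. Consider the LAD loss and independent errors with median zero and $\mathbb P(|\varepsilon|\le1)\ge1/2$. In the worst case over $f_0$ and the error law:*

*(i) every estimator has $\mathbb E\mathcal L\ge cd/n$;*

*(ii) every predictor has $\mathbb E\mathcal E\ge c(n^{-1/2}+d/n)$;*

*(iii) the ERM has $\mathbb E\mathcal E\ge c\sqrt{d/n}$.*

*Remark* 2.8. Here $\log\Pi\le d\log4$. Our estimators do not depend on $\delta$, so their tail bounds can be integrated, and both theorems are sharp up to constants on this class. For $d\ge\sqrt n$, the optimal excess risk is the fast rate $d/n$, although no Bernstein condition is available.

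## 3. Applications in Parametric Models

### 3.1. Linear, sparse and location-scale models

Let $\varphi:\mathcal X\to\mathbb R^d$ be any feature map, and let $\varepsilon$ be independent of $X$.

**Corollary 3.1.** *With probability at least $1-\delta$, $\mathcal L(\hat K)\le C\{V+\log(2/\delta)\}/n$, where*

*(i) $V=d\log n$ in the linear model $Y=\varphi(X)^\top\theta^*+\varepsilon$;*

*(ii) $V=k\log(ed/k)+k\log n$ in the linear model restricted to $\|\theta^*\|_0\le k$;*

*(iii) $V=d\log n$ in the model $Y=\varphi(X)^\top\theta^*+(\varphi(X)^\top\vartheta^*)\,\varepsilon$, with $\varphi^\top\vartheta^*>0$ on $\mathcal X$.*

### 3.2. A polynomial-time estimator

Enumerating rankings takes time exponential in $d$. For the linear model we replace it by convex optimization.

**Assumption 3.2.** The linear model holds with independent errors. Moreover $\|\varphi\|_2\le B_\varphi$, $\theta^*\in\Theta:=\{\|\theta\|_2\le B_\theta\}$, and $F$ is $L$-Lipschitz, for known $B_\varphi,B_\theta,L$. Put $B:=B_\varphi B_\theta$.

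**Theorem 3.3** (Efficient estimation for every design). *Under Assumption 3.2, one can compute $\hat\theta\in\Theta$ and $\hat G$ with $\mathrm{poly}(n,d,\log(2+BL))$ arithmetic operations, such that $\hat K_x(y)=\hat G(y-\varphi(x)^\top\hat\theta)$ satisfies*

$$\mathcal L(\hat K)\le C\,\frac{d\log(n/\delta)}n$$

*with probability at least $1-\delta$.*

The constants $B$ and $L$ affect only the running time. For the excess risk, the condition on $F$ can be dropped.

**Corollary 3.4.** *Let $\mathcal F=\{\varphi^\top\theta:\theta\in\Theta\}$ with $\|\varphi\|_2\le B_\varphi$, and suppose that Assumption 2.5 holds. For every error law, the bound of Theorem 2.6, with $d\log(n/\delta)$ in place of $\log\Pi$, is attained with $\mathrm{poly}(n,d)$ arithmetic operations and evaluations of $h$.*

*Remark* 3.5. The estimator is defined in Appendix B.2. It first finds the shape of $F$ by weighted quantile regressions. It then gives each observation its own mixture of Huber losses, matched to that shape and to the observation's leverage.

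Unweighted LAD fails even for $d=1$. Take $\varphi(x)=x$, $\theta^*=0$, $X=e^{-aU}$ and $\varepsilon=\pm e^{-a^2(1+U')}$, with independent uniform $U,U'$ on $[0,1]$ and a fair sign. Fix $n$ and let $a\to\infty$. With probability tending to one, the largest $X_i$ exceeds the sum of the others, so the LAD estimate is $\hat\theta=\varepsilon_i/X_i$. Then $|2F(X\hat\theta)-1|\to1-U_i'$, and the mean squared slope of the inner excess risk tends to $1/3$.

## 4. Applications in Deep Nonparametric Models

Theorem 2.2 allows misspecification, so it applies to ReLU networks that only approximate $f_0$. The approximation error is measured through $\rho$.

**Corollary 4.1.** *Let $Y=f_0(X)+\varepsilon$ with independent errors. Suppose that $X$ has a density on $[0,1]^d$ and that $f_0$ lies in the Hölder ball of smoothness $\varsigma$ and radius $B$. There is an estimator $\hat K_x(y)=\hat G(y-\hat f(x))$, with $\hat f$ a ReLU network, which does not use knowledge of $F$ and satisfies*

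$$\mathbb E\mathcal L(\hat K)\le C_{\varsigma,d,B}\min_{1\le N\le n}\Big\{\rho(N^{-\varsigma/d})^2+\frac{N\log^4n}n\Big\}.$$

If $F$ is Hölder continuous of order $\gamma\le1$, the rate is $n^{-2\gamma\varsigma/(2\gamma\varsigma+d)}$ up to logarithms. This includes singular error laws such as the Cantor distribution.

## 5. Conclusion and Further Work

Under independent errors, the rate $\mathrm{Complex}(\mathcal F)/n$ holds for the conditional distribution function and for the squared slope of the inner excess risk. For the excess risk itself, it holds after adding the unavoidable cost $n^{-1/2}$ of fitting one constant.

For linear models our upper and lower bounds differ by a factor $\log n$, which we have not removed. We also have no efficient algorithm for the sparse, location-scale or misspecified cases.

## A. Proofs in Section 2

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets cuts out at most $M$ subsets from any $2m$ points, and let $P_m$ be the empirical measure of $m$ i.i.d. draws from $P$. With probability at least $1-\delta$, every set $A$ in the class satisfies

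$$P(A)\le2P_m(A)+\frac4m\log\frac{4M}\delta. \tag{A.1}$$

### A.1. Proof of Lemma 2.3

*Proof.* Condition on $X=x$ and $X'=x'$, and let $k(x,x')$ be the conditional probability that the two signs differ. Write $Y=F_x^{-1}(U)$ and $Y'=F_{x'}^{-1}(U')$ with independent uniform variables $U,U'$. Since $T(x,\cdot)$ is an increasing bijection,

$$T(Z)\le s\iff U\le H^T_x(s).$$

The same equivalence holds for $S$, and for $Z'$ with $U'$ and $x'$.

Put $b=\|H^S_x-H^S_{x'}\|_\infty$. Fix $s$ and set $p=H^T_x(s)$, $p'=H^T_{x'}(s)$. By symmetry, assume $p\ge p'$. The event

$$\{p'<U'\le U-b,\ \ U\le p\}$$

has probability $(p-p'-b)_+^2/2$. On this event, $T(Z)\le s<T(Z')$. On the other hand, with $r=S(Z)$ we have

$$U'\le U-b\le H_x^S(r)-b\le H^S_{x'}(r),$$

so $S(Z')\le S(Z)$. The signs therefore differ, and $(p-p'-b)_+^2\le2k(x,x')$. Taking the supremum over $s$ gives

$$\|H^T_x-H^T_{x'}\|_\infty\le\|H^S_x-H^S_{x'}\|_\infty+\sqrt{2k(x,x')}.$$

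Minkowski's inequality completes the proof. □

### A.2. Proof of Theorem 2.2

The selection step uses weighted tests in the spirit of Yatracos (1985), combined by the min–max rule of Baraud (2011).

**Lemma A.1.** *Let $K^1,\dots,K^M$ be fixed conditional distribution functions, with each $K^j_x$ finitely supported. From $m$ observations one can select $\hat\jmath$ such that, with probability at least $1-\delta$,*

$$\mathcal L(K^{\hat\jmath})\le34\min_k\mathcal L(K^k)+160\,\frac{\log(M/\delta)}m .$$

*Proof.* Let $y_{jk}(x)=y_{kj}(x)$ attain $\|K^j_x-K^k_x\|_\infty$. With $p=K^j_X(y_{jk}(X))$ and $q=K^k_X(y_{jk}(X))$, define

$$\xi_{jk}=(p-q)\Big(\frac{p+q}2-\mathbf 1\{Y\le y_{jk}(X)\}\Big)=-\xi_{kj}.$$

Let $\bar\xi_{jk}$ be the sample mean, and choose $\hat\jmath$ to minimize $\max_l\bar\xi_{jl}$.

Let $k$ minimize $\mathcal L(K^k)$, and put $\Delta_j^2=\mathbb E\|K^j_X-K^k_X\|_\infty^2$. We have $|\xi_{jk}|\le1$, $\mathbb E\xi_{jk}^2\le\Delta_j^2$, and

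$$\mathbb E[\xi_{jk}|X]=\tfrac12(p-q)^2+(p-q)\big(q-F_X(y_{jk}(X))\big)\ge\tfrac14(p-q)^2-\|K^k_X-F_X\|_\infty^2 .$$

Set $s=\log(M/\delta)/m$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $j$ satisfies

$$\bar\xi_{jk}\ge\tfrac14\Delta_j^2-\mathcal L(K^k)-\Delta_j\sqrt{2s}-s\ge\tfrac18\Delta_j^2-\mathcal L(K^k)-5s .$$

By the choice of $\hat\jmath$ and antisymmetry, $\bar\xi_{\hat\jmath k}\le\max_l(-\bar\xi_{lk})\le\mathcal L(K^k)+5s$. Hence $\Delta_{\hat\jmath}^2\le16\mathcal L(K^k)+80s$. The claim follows from $\mathcal L(K^{\hat\jmath})\le2\mathcal L(K^k)+2\Delta_{\hat\jmath}^2$. □

*Proof of Theorem 2.2.* Since $\mathcal L\le1$, we may assume $m\ge1$. A change of variable gives $\mathcal L(K^{T,G})=\mathbb E\|H_X^T-G\|_\infty^2$. By the triangle inequality,

$$\operatorname{dep}(T)^2\le4\mathcal L(K^{T,G})\quad\text{for all }T,G. \tag{A.2}$$

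Fix $(S,G)$ within $1/n$ of the infimum, and let $T$ be the retained map with the same sign pattern as $S$. The set of pairs on which $T$ and $S$ disagree contains none of the $m$ sampled pairs. As $T$ ranges over $\mathcal T$, these sets cut out at most $\Pi(n,\mathcal T)$ subsets from $2m$ pairs. By (A.1), with probability at least $1-\delta/3$,

$$\operatorname{Ken}(T,S)\le\frac4m\log\frac{12\,\Pi(n,\mathcal T)}\delta .$$

The map $T$ is independent of the third block, and $T(Z)$ has distribution function $\bar H=\mathbb E_{X'}H^T_{X'}$. The DKW inequality (Massart, 1990) gives $\|G_T-\bar H\|_\infty^2\le\log(6/\delta)/(2m)$ with probability at least $1-\delta/3$. By Jensen's inequality, Lemma 2.3 and (A.2),

$$\begin{aligned}\mathcal L(K^{T,G_T})^{1/2}&\le\operatorname{dep}(T)+\|G_T-\bar H\|_\infty\\&\le2\mathcal L(K^{S,G})^{1/2}+\sqrt{2\operatorname{Ken}(T,S)}+\|G_T-\bar H\|_\infty .\end{aligned}$$

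Finally, apply Lemma A.1 with confidence $1-\delta/3$ to the at most $\Pi(n,\mathcal T)$ candidates. □

### A.3. Proof of Theorem 2.6

*Proof.* We first show that

$$g_0(u)\le32\kappa(B+\sigma)\rho(u)^2,\qquad|u|\le4B. \tag{A.3}$$

Take $h'$ right-continuous and put $\chi(s)=-\mathbb Eh'(\varepsilon-s)$, so that $g_0(u)=\int_0^u\chi$. Since $h'$ has variation at most $4\kappa$, integration by parts gives $|\chi(s)-\chi(s')|\le4\kappa\rho(s-s')$. By identifiability,

$$g_0(u)\le g_0(u)+g_0(-u)=\int_0^{|u|}\{\chi(s)-\chi(s-|u|)\}\,ds\le4\kappa|u|\rho(u).$$

For $u\ne0$, the interval $[-\sigma,\sigma]$ has probability at least $1/2$ and is covered by at most $1+2\sigma/|u|$ half-open intervals of length $|u|$. Hence $|u|\le2(|u|+2\sigma)\rho(u)\le8(B+\sigma)\rho(u)$, which proves (A.3).

Let $e=\hat f-f_0$. For $T=y-\hat f(x)$ we have $H^T_x=F(\cdot+e(x))$, so (A.2) reads

$$\mathbb E\rho(e(X)-e(X'))^2\le4\mathcal L(\hat K).$$

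Thus some value $b=e(x')\in[-2B,2B]$ satisfies $\mathbb E\rho(e(X)-b)^2\le4\mathcal L(\hat K)$. By (A.3),

$$\mathcal E(\hat f-b)=\mathbb E g_0(e(X)-b)\le128\kappa(B+\sigma)\mathcal L(\hat K).$$

Now condition on $\hat f$. The functions $b\mapsto h(Y-\hat f(X)+b)-h(Y-\hat f(X))$ are $\kappa$-Lipschitz and vanish at $0$. By symmetrization, contraction and the bounded differences inequality, their empirical and population means differ by at most $C\kappa B\sqrt{\log(2/\delta)/n}$, uniformly in $|b|\le2B$, with probability at least $1-\delta/2$. So $\hat b$ loses at most twice this amount against $b$. Theorem 2.2 finishes the proof. □

### A.4. Proof of Proposition 2.7

*Proof.* Take standard normal errors and $f_0\in\{\pm\gamma\}^d$. Changing one coordinate changes the law of the sample by Kullback–Leibler divergence $2n\gamma^2/d=1/2$. At that coordinate, the two conditional distribution functions are at distance at least $c\gamma$. The two inner excess risks of any prediction sum to at least $2g_0(\gamma)\ge c\gamma^2$. Assouad's lemma gives (i) and the term $d/n$ in (ii).

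Next let $s=1/(8\sqrt n)$, and let $Y\in\{0,1\}$ be independent of $X$ with $\mathbb P(Y=1)=1/2\mp s$. These two models have $f_0\equiv0$ and $f_0\equiv1$. The two inner excess risks of a prediction $t$ sum to $|t|+|1-t|-1+2s\ge2s$, and the sample laws have divergence at most $1/2$. Le Cam's lemma gives the term $n^{-1/2}$.

For (iii), take $f_0\equiv0$ and $\varepsilon\in\{0,1\}$ with $\mathbb P(\varepsilon=1)=1/2-s$, where now $s=\frac1{20}\sqrt{d/n}$. If ones outnumber zeros at a coordinate, the ERM predicts $1$ there and has inner excess risk $2s$. For fair labels this event has probability at least $(1-e^{-1})/4>0.15$. The data at that coordinate have divergence at most $4s^2n/d=0.01$ from the fair case. By Pinsker's inequality, the event has probability at least $0.07$. □

## B. Proofs in Section 3

### B.1. Proof of Corollary 3.1

*Proof.* A sign is determined by two strict comparisons. So if the class $\{(x,x')\mapsto f(x)-f(x'):f\in\mathcal F\}$ has pseudo-dimension at most $V_0$, Sauer's lemma gives

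$$\Pi(n,\mathcal F)\le(n+1)^{2V_0}. \tag{B.1}$$

In (i) we may take $V_0=d$. In (ii) the class is a union of $\binom dk$ classes with $V_0=k$.

In (iii), use $T(x,y)=(y-\varphi(x)^\top\theta)/\varphi(x)^\top\vartheta$. After clearing the positive denominators, each sign is that of a quadratic polynomial in $2d$ variables. For $n\ge2d$, such a family of $n$ polynomials has at most $(8en/d)^{2d}$ sign patterns (Goldberg & Jerrum, 1995). For $n<2d$ the claim is trivial. Now apply Theorem 2.2. □

### B.2. Proof of Theorem 3.3

We use three blocks of size $m=\lfloor n/3\rfloor$. Put

$$p=d+1,\qquad z=(\varphi(X),1),\qquad\nu=\log(n/\delta),\qquad C_0=10^6,\qquad\eta=\sqrt{8C_0p\nu/m}.$$

We may assume that $\eta$ is below a small absolute constant, since otherwise the bound is trivial. For positive weights $w_1,\dots,w_m$ on a block, define

$$J=\frac{\operatorname{diag}(I_d,0)}{4B_\theta^2m},\qquad M=J+\sum_iw_i^2z_iz_i^\top,\qquad\lambda_i=w_i^2z_i^\top M^{-1}z_i .$$

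Then $\sum_i\lambda_i\le p$.

**Choice of weights.** Given $w_0>0$ and a function $a:(0,w_0]\to[\eta,1]$, the routine $\mathrm{Halve}(w_0,a)$ starts with every $w_i=w_0$. While some $i$ has $C_0\nu\lambda_i>a(w_i)^2$, it halves that $w_i$. For constant $a$, this is a version of the reweighting of Cohen et al. (2015). Related leverage-based weights appear in Krasker & Welsch (1982) and Jambulapati et al. (2024).

**Lemma B.1.** *The routine stops after $\mathcal O(m\log(m+Bw_0))$ steps. At termination:*

*(i) $C_0\nu\lambda_i\le a(w_i)^2$ for all $i$;*

*(ii) $4C_0\nu\lambda_i>a(2w_i)^2$ whenever $w_i<w_0$;*

*(iii) at least $m/2$ weights equal $w_0$.*

*Proof.* Each step decreases $M$, so $z_i^\top M^{-1}z_i$ never decreases. Hence (ii) holds at all times. Summing (ii) over the halved indices shows that there are at most $4C_0\nu p/\eta^2=m/2$ of them, so (iii) also holds at all times.

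Take $k$ with $w_k=w_0$. For any $v=(\theta,b)$,

$$|z_i^\top v|\le|z_k^\top v|+2B_\varphi\|\theta\|_2\le(w_0^{-1}+4B\sqrt m)\,(v^\top Mv)^{1/2}.$$

Thus $\lambda_i^{1/2}\le(w_i/w_0)(1+4Bw_0\sqrt m)$. A weight is halved only if $\lambda_i>8p/m$, which bounds the number of steps. Property (i) is the stopping rule. □

The next lemma takes the place of a condition on the design.

**Lemma B.2.** *Fix $z_i$, $w_i$, numbers $\alpha_i>0$ with $\alpha_i^2\ge C_0\nu\lambda_i$, and $\Gamma\ge1$. Let $\ell_i:\mathbb R\to\mathbb R$ be independent random convex functions, with $\ell_i$ being $w_i$-Lipschitz and $\ell_i(0)=0$. Let $\mathcal V\ni0$ be a convex set on which $v^\top Jv\le1/m$. Put*

$$\Lambda(v)=\sum_i\ell_i(z_i^\top v),\qquad\bar\Lambda(v)=\mathbb E\Lambda(v),\qquad\|v\|_*=\sum_i\alpha_iw_i|z_i^\top v|.$$

*Suppose that $\bar\Lambda(v)\ge\|v\|_*/12-\Gamma$ on $\mathcal V$. Then, with probability at least $1-e^{-\nu}$, every $v\in\mathcal V$ with $\Lambda(v)\le1$ satisfies $\|v\|_*\le C\Gamma$ and $\bar\Lambda(v)\le C\Gamma$.*

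*Proof.* Let $R=24(\Gamma+13)$, $\mathcal V_R=\{v\in\mathcal V:\|v\|_*\le R\}$ and $W=\sup_{\mathcal V_R}|\Lambda-\bar\Lambda|$. Let $A$ have rows $w_iz_i^\top$, and let $\zeta$ be a Rademacher vector. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\|W\|_{L^\nu}\le4\,\Big\|\sup_{v\in\mathcal V_R}|\zeta^\top Av|\Big\|_{L^\nu}.$$

Put $P=AM^{-1}A^\top$ and $\omega=M^{-1}A^\top\zeta$. Then $0\preceq P\preceq I$, $P_{ii}=\lambda_i$, and

$$\zeta^\top Av=\omega^\top Mv=(P\zeta)^\top Av+\omega^\top Jv .$$

Since $\omega^\top J\omega\le\zeta^\top P\zeta\le m$, the last term is at most $1$ in absolute value. The first is at most $R\max_i|(P\zeta)_i|/\alpha_i$ in absolute value.

We have $\sum_jP_{ij}^2\le\lambda_i$, so Khintchine's inequality gives $\|(P\zeta)_i\|_{L^\nu}\le\sqrt{\nu\lambda_i}\le\alpha_i/\sqrt{C_0}$. As $m^{1/\nu}\le e$, it follows that $\|W\|_{L^\nu}\le4(eR/\sqrt{C_0}+1)$. By Markov's inequality, with probability at least $1-e^{-\nu}$,

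$$W\le e\|W\|_{L^\nu}\le R/24+11 .$$

On this event, $\Lambda(v)\ge R/24-\Gamma-11=2$ whenever $v\in\mathcal V$ and $\|v\|_*=R$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the condition $\Lambda(v)\le1$ forces $\|v\|_*<R$. Then also $\bar\Lambda(v)\le1+W\le\Gamma+25$. □

**Stage 1: the shape of the error law.** On the first block, run $\mathrm{Halve}(L,a)$ with $a\equiv\eta$, and let $\mathcal I=\{i:w_i=L\}$. Write $h_\tau(s)=\max\{\tau s,(\tau-1)s\}$. For each $\tau\in\eta\mathbb Z\cap(0,1)$, minimize

$$\sum_iw_ih_\tau(Y_i-z_i^\top\beta)\quad\text{over }\beta\in\Theta\times\mathbb R$$

to within additive error $1$. Call the solution $(\theta_\tau,b_\tau)$, and let $G_\tau$ be the empirical distribution function of $\{Y_i-\varphi(X_i)^\top\theta_\tau\}_{i\in\mathcal I}$.

**Lemma B.3.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-2e^{-\nu}$, some $\tau$ and some $|b_0|\le2B$ satisfy*

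$$\|G_\tau-F(\cdot-b_0)\|_\infty\le\eta_1:=C_1\eta .$$

*Proof.* Condition on the predictors, which determine the weights. By continuity, choose $r$ with $\rho(r)=4\eta$. Then $Lr\ge4\eta$. Choose $y_0$ with $F(y_0+r)-F(y_0)\ge3\eta$, a grid point $\tau\in[F(y_0)+\eta,F(y_0+r)-\eta]$, and $b\in[y_0,y_0+r]$ with $F(b)=\tau$.

For $\ell_i(u)=w_i\{h_\tau(\varepsilon_i-b-u)-h_\tau(\varepsilon_i-b)\}$,

$$\mathbb E\ell_i(u)=w_i\int_0^u\{F(b+s)-\tau\}\,ds\ge\eta w_i(|u|-r).$$

Apply Lemma B.2 with $\alpha_i=\eta$, $\Gamma=m\eta Lr\ge1$ and $\mathcal V=(\Theta\times\mathbb R)-(\theta^*,b)$. Writing $e_i=\varphi(X_i)^\top(\theta_\tau-\theta^*)$, we obtain

$$\sum_{i\in\mathcal I}|e_i+b_\tau-b|\le Cmr .$$

Let $b_0$ be the projection of $b_\tau-b$ onto $[-2B,2B]$. Since $|e_i|\le2B$, we have $|e_i+b_0|\le|e_i+b_\tau-b|$. By (3) and $|\mathcal I|\ge m/2$, the average of $\rho(e_i+b_0)$ over $\mathcal I$ is at most $C\eta$.

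As $v$ ranges over $\mathbb R^p$, the vector $(\mathbf 1\{\varepsilon_i\le z_i^\top v\})_{i\in\mathcal I}$ takes at most $(m+1)^p$ values. Symmetrization, the maximal inequality for finite classes and bounded differences give, with probability at least $1-e^{-\nu}$,

$$\sup_y\Big|G_\tau(y)-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}F(y+e_i)\Big|\le C\eta .$$

The claim follows from $|F(y+e_i)-F(y-b_0)|\le\rho(e_i+b_0)$. □

**Stage 2: a loss matched to the error law.** Treat each $G=G_\tau$ in turn. For a compact interval $D$, write $G(D)$ for its mass and $|D|$ for its length. Discard $G$ unless $G(D)\le L|D|+2\eta_1$ for all $D$. The function in Lemma B.3 passes this check. If every $G$ is discarded, return an arbitrary output.

Put $\alpha_0=12\eta_1$ and, for $w>0$,

$$a(w)=\max\{G(D):G(D)\ge w|D|\},\qquad w_0=\max\Big\{\frac{G(D)}{|D|}:G(D)\ge\alpha_0\Big\}.$$

Then $a$ is nonincreasing, $w_0\le2L$, and $a(w)\ge\alpha_0$ exactly when $w\le w_0$.

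For $w\le w_0$, let $D_w$ be the leftmost shortest interval of mass $a(w)$, and let $y_w$ be its midpoint. The check ensures that $|D_w|>0$. Let $\psi_w$ be the function $(y-y_w)/(3|D_w|)$ clipped to $[-\frac12,\frac12]$, minus its mean under $G$. Thus $\psi_w$ is nondecreasing, has total variation $1$, and satisfies $|\psi_w|\le1$ and $\int\psi_w\,dG=0$. Its primitive $\Psi_w(y)=\int_0^y\psi_w$ is a shifted and scaled Huber loss plus an affine term.

On the second block, run $\mathrm{Halve}(w_0,a)$ and minimize

$$\sum_i\int_0^{w_i}\Psi_w(Y_i-z_i^\top\beta)\,dw\quad\text{over }\beta\in\Theta\times[-2B,2B] \tag{B.2}$$

to within additive error $1$. The solution $\hat\beta$ gives the candidate $K_X(y)=G(y-z^\top\hat\beta)$.

**Lemma B.4.** *Suppose that $\|G-F(\cdot-b_0)\|_\infty\le\eta_1$ with $|b_0|\le2B$. Then $\mathcal L(K)\le C\eta^2$ with probability at least $1-2e^{-\nu}$.*

*Proof.* Condition on the predictors. Put $\beta^*=(\theta^*,-b_0)$, $\hat v=\hat\beta-\beta^*$ and $\tilde\varepsilon_i=\varepsilon_i+b_0$, and define

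$$\ell_i(u)=\int_0^{w_i}\{\Psi_w(\tilde\varepsilon_i-u)-\Psi_w(\tilde\varepsilon_i)\}\,dw .$$

This function is convex and $w_i$-Lipschitz.

*Growth of the mean loss.* The function $\psi_w$ has slope $1/(3|D_w|)$ at all points within distance $|D_w|$ of $D_w$. Replacing the law of $\tilde\varepsilon_i$ by $G$ changes the mean of any translate of $\psi_w$ by at most $\eta_1$. Hence, for $s>0$,

$$\mp\,\mathbb E\psi_w(\tilde\varepsilon_i\mp s)\ge a(w)\frac{\min\{s,|D_w|\}}{3|D_w|}-\eta_1\ge\tfrac13\min\{ws,a(w)\}-\eta_1 .$$

Fix $w\le w_i$ and $0\le\alpha\le a(w)$. For $w'\le w$ we have $\min\{w's,a(w')\}\ge(w'/w)\min\{ws,\alpha\}$. Integrating over $w'$ and $s$ gives

$$Q_i(u):=\mathbb E\ell_i(u)+\eta_1w_i|u|\ge\frac16\int_0^{w|u|}\min\{s,\alpha\}\,ds. \tag{B.3}$$

*Localization.* Let $\alpha_i=\max\{\alpha_0,\sqrt{C_0\nu\lambda_i}\}$ and $\Gamma=\sum_i\alpha_i^2$. Then $1\le\Gamma\le m\alpha_0^2+C_0\nu p\le Cm\eta^2$. Lemma B.1 and $a(2w_0)<\alpha_0$ give

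$$\alpha_i\le a(w_i),\qquad a(2w_i)\le2\alpha_i. \tag{B.4}$$

Take $(w,\alpha)=(w_i,\alpha_i)$ in (B.3). Since $\eta_1\le\alpha_i/12$, we get $\mathbb E\ell_i(u)\ge\alpha_iw_i|u|/12-\alpha_i^2$. So Lemma B.2 applies, and with probability at least $1-e^{-\nu}$,

$$\sum_iQ_i(z_i^\top\hat v)\le\bar\Lambda(\hat v)+\|\hat v\|_*\le C\Gamma. \tag{B.5}$$

*All scales at once.* Fix $i$ and $u$, and let $q$ be the largest $G$-mass of a closed interval of length $|u|$. Then $\rho(u)\le q+2\eta_1$.

Suppose that $q>2\alpha_i$. By (B.4), $q>a(2w_i)$, so the definition of $a$ forces $q<2w_i|u|$. The number $w=q/(2|u|)$ therefore satisfies $w\le w_i$ and $a(w)\ge q$. Now (B.3) with $\alpha=q$ gives $Q_i(u)\ge q^2/48$.

Since $Q_i\ge0$, in every case $q^2\le4\alpha_i^2+48Q_i(u)$. Together with (B.5), this yields

$$\frac1m\sum_i\rho(z_i^\top\hat v)^2\le C\eta^2 .$$

*Passage to the population.* Each set $\{z:\rho(z^\top v)^2>s\}$ is empty or a union of two half-spaces. These sets cut out at most $(2m+1)^{Cp}$ subsets from $2m$ points. Apply (A.1) with confidence $1-e^{-\nu}$ and integrate over $s\in[0,1]$. This gives $\mathbb E_X\rho(z^\top\hat v)^2\le C\eta^2$. Finally, $\|K_X-F_X\|_\infty\le\eta_1+\rho(z^\top\hat v)$. □

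*Proof of Theorem 3.3.* Apply Lemma A.1 on the third block to the at most $1/\eta\le n$ candidates, and absorb the selected intercept into $\hat G$. By Lemmas B.3 and B.4, $\mathcal L(\hat K)\le C\eta^2$, except with probability $4e^{-\nu}+\delta/2\le\delta$.

It remains to count operations. Lemma B.1 bounds the cost of the weights. All interval searches can be restricted to intervals whose endpoints are atoms of $G$. The map $w\mapsto D_w$ is piecewise constant with at most $m$ pieces, so each integral in (B.2) is a finite sum.

In Stage 1, the intercept can be restricted to within $B$ of a weighted $\tau$-quantile of the $Y_i$ without changing the minimum. Each convex objective is then minimized over the product of a ball and an interval, on which it varies by $\mathcal O(mBL)$. The ellipsoid method reaches additive error $1$ in $\mathrm{poly}(n,d,\log(2+BL))$ operations. The selection step is polynomial as well. □

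### B.3. Proof of Corollary 3.4

*Proof.* On the first half of the sample, add independent uniform variables on $[0,B/n]$ to the responses. The new error distribution function is $(n/B)$-Lipschitz, so Theorem 3.3 applies with $BL=n$. Let $\tilde\rho$ be its concentration function.

For $|u|\ge B/n$ we have $\rho(u)\le\tilde\rho(|u|+B/n)\le2\tilde\rho(u)$. For smaller $|u|$ we have $g_0(u)\le\kappa B/n$. By (A.3),

$$g_0(u)\le\kappa B/n+128\kappa(B+\sigma)\tilde\rho(u)^2,\qquad|u|\le4B.$$

The rest of Appendix A.3 applies with $\tilde\rho$ in place of $\rho$. Fitting the constant on a grid of mesh $B/n$ adds at most $\kappa B/n$. □

## C. Proofs in Section 4

### C.1. Proof of Corollary 4.1

*Proof.* Here constants may depend on $\varsigma,d,B$. By Theorem 3.3 of Jiao et al. (2021), for each integer $W\ge1$, ReLU networks of constant depth and width $\mathcal O(W\log(8W))$ approximate $f_0$ to within $CW^{-2\varsigma/d}$ outside a set of arbitrarily small Lebesgue measure.

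Take $W=\lceil\sqrt N\rceil$, call this class $\mathcal F_N$, and choose $G=F$. Since $\rho\le1$ and $X$ has a density, (3) bounds the approximation term in Theorem 2.2 by

$$\inf_{f\in\mathcal F_N}\mathbb E\rho\big(f(X)-f_0(X)\big)^2\le C\rho(N^{-\varsigma/d})^2 .$$

The difference $f(x)-f(x')$ is computed by two networks side by side, of constant depth and total size $\mathcal S\le CN\log^2n$. The pseudo-dimension of this class is at most $C\mathcal S\log\mathcal S$ (Bartlett et al., 2019). By (B.1), $\log\Pi(n,\mathcal F_N)\le CN\log^4n$.

Run the estimator of Theorem 2.2 for each $N\le n$ on half of the sample, and select among the results on the other half by Lemma A.1. Integrating the tail bounds gives the claim. □
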